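# On Margins and the Cost of Translating Tree Ensembles into Explainable Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forests and boosted trees cannot, in general, be turned into small decision trees or small compiled circuits, on which XAI queries would be easy. In this paper, the cost of such translations is shown to be governed by the margin of the ensemble. Let $\gamma$ be the gap between the scores of the two classes, taken over all instances and divided by the range of the score. We translate every ensemble with $N$ nodes into an equivalent ordered deterministic decomposable circuit of size $\exp(N^{o(1)}/\gamma)$. The depth of the trees, their number and their weights are arbitrary. We also translate every vote of depth-$d$ trees with voting margin $\beta$ into a single decision tree of depth at most $3d^{2.943}/\beta$. In both results, the linear dependence on the inverse margin is optimal. As a special case, inclusion–exclusion over terms can always be replaced by negations and disjoint unions at subexponential cost.

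## 1 Introduction

Tree ensembles are among the most accurate predictors for tabular data, but reasoning about them is hard. All nine explanation and verification queries examined in [Audemard *et al.*, 2021] are tractable for a decision tree, and all nine are NP-hard for a random forest. A natural remedy in eXplainable AI (XAI) is to *translate* the ensemble once, without changing any prediction, into a language where the queries are easy. The map drawn in [de Colnet and Marquis, 2023] shows that this remedy fails in the worst case. Random forests have no polynomial-space translation into decision trees, or even into circuits in decomposable negation normal form (DNNF).

A worst-case separation does not tell which ensembles are to blame. The question addressed here is *what makes a given ensemble expensive to translate*. The forests behind these separations have one thing in common: some instances are decided by a single vote. This points to the *margin*, a quantity that is also central to the analysis of bagging and boosting [Breiman, 2001; Schapire *et al.*, 1998].

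To fix ideas, a forest of $r$ trees has margin at least $1/r$, and stacking its trees gives one decision tree of size exponential in $r$. Now take a much larger forest in which the winning class always leads by a fraction $\beta$ of the votes. Is it as easy to translate as a forest of $1/\beta$ trees? One may doubt it. Sampling needs about $1/\beta^2$ trees to classify even one instance reliably, and the classical way of removing the randomness [Nisan, 1991] leads to an exponent of order $1/\beta^3$. We show that $1/\beta$ is nevertheless the right exponent.

Two margins are considered. The *voting margin* $\beta$ compares the gap between the classes with the total weight of the trees. The *score margin* $\gamma$ compares it with the range of the score. We always have $\gamma\ge\beta$, and $\gamma$ can be far larger when trees cancel each other, so upper bounds in terms of $\gamma$ apply more widely.

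After some preliminaries, Section 3 presents the main result. It is a translation of arbitrary ensembles into the class od-D of ordered deterministic decomposable circuits, which offers all nine queries. Section 4 deals with trees of bounded depth, a case singled out for future work in [de Colnet and Marquis, 2023]. There, the target can be a single decision tree (DT). Section 5 gives unconditional lower bounds. Related work is reviewed in Section 6, and Section 7 concludes. Table 1 gathers the results.

| Trees | Margin | Target | Measure | Upper bound | Lower bound | From earlier results |
|---|---|---|---|---|---|---|
| any | score | od-D | log of size | $N^{o(1)}/\gamma$ | $\Omega(1/\gamma)$ | none known to us |
| depth $d$ | score | DT | depth | $(d\log\frac4\gamma)^{O(d)}/\gamma$ | $d/\gamma$ | $O(d^4/\gamma^3)$ |
| depth $d$ | voting | DT | depth | $3d^{2.943}/\beta$ | $d/\beta$ | $O(d^3/\beta^3)$ and $2^d/\beta$ |

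Table 1: The cost of translating an ensemble with $N$ nodes.

Both margins are minima over *all* assignments, not over a training sample. The translation algorithms take a lower bound on the margin as an input and do not check it.

## 2 Preliminaries

We work with Boolean variables $X=\{x_1,\dots,x_n\}$. For an assignment $a$ and $B\subseteq X$, we write $a^B$ for $a$ with the variables of $B$ flipped. We write $h|\rho$ for the restriction of a function $h$ by a partial assignment $\rho$. A *term* is a conjunction of literals, viewed as a $0/1$-valued function. The *degree* of a real-valued function $h$ is that of the unique multilinear polynomial computing it, and $\mathrm{osc}(h)=\max h-\min h$. The symbol $\log$ refers to base 2.

### 2.1 Tree Ensembles and Their Margins

**Tree ensemble.** An *ensemble* $C$ is a list of decision trees $T_1,\dots,T_r$ with rational numbers at the leaves. No variable is tested twice on a path. The *score* of $C$ is $F=\sum_iT_i$, and $C$ represents the Boolean function $f$ such that $f(a)=1$ iff $F(a)\ge0$. This is the class BRT of boosted regression trees. It contains the boosted trees (BT), where the leaves of $T_i$ carry $\pm w_i$, and the random forests (RF), where all leaves carry $\pm1$.

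We denote by $N$ the number of nodes of $C$, and by $|C|$ its size including the bits of the weights. We assume that $f$ is not constant and that every variable occurs in $C$, so that $n\le N$.

**Margins.** The *gap* of $C$ is $\Delta=\min_{f(a)=1}F(a)-\max_{f(a)=0}F(a)$. Its *score margin* and its *voting margin* are, respectively,
$$\frac{\Delta}{\mathrm{osc}(F)}\qquad\text{and}\qquad\frac{\Delta}{\sum_i\mathrm{osc}(T_i)}.$$
Both lie in $(0,1]$, and the first is at least the second. If a classifier in BT satisfies the usual margin condition $|F(a)|\ge\beta\sum_i|w_i|$ for every $a$, then its voting margin is at least $\beta$.

### 2.2 Target Languages

**Ordered deterministic decomposable circuit.** A $\vee$-gate is *deterministic* when no assignment satisfies both of its inputs. A *decision gate* on $x$ computes $(\overline x\wedge g_0)\vee(x\wedge g_1)$. A circuit is in od-D when it consists of constants, $\neg$-gates, deterministic $\vee$-gates and decision gates, and the variables can be ordered so that only variables later than $x$ are tested below a decision gate on $x$. Its size is its number of gates.

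Thus, od-D extends ordered binary decision diagrams with complement and disjoint union. It is a subclass of the deterministic decomposable circuits [Monet, 2020], for which SHAP scores are computable in polynomial time [Arenas *et al.*, 2021]. The following fact is routine. The names of the queries are those of [Audemard *et al.*, 2021].

**Proposition 1.** *For circuits in* od-D, *the queries* DPI, CIN, IMA, IIR, IMO *and* MCP *can be answered in polynomial time, and* EMC, ECO *and* EIN *with polynomial delay.*

*Proof.* The language is closed under negation and restriction. The probability of each gate under a product distribution can be computed bottom-up. Flip each bit of an instance $a$ independently with probability $\pi$. The circuit then outputs 1 with probability $\sum_kc_k\pi^k(1-\pi)^{n-k}$, where $c_k$ is the number of models at distance $k$ from $a$. Interpolation yields the numbers $c_k$.

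So we can count the instances of either class that satisfy a given term and lie at a given distance from a given instance. This settles counting (CIN), mandatory features (IMA) and closeness to a prototype (MCP). It gives implicant tests, hence a prime implicant explanation by greedy deletion (DPI). Assigning the variables one at a time gives the three enumerations.

Irrelevance (IIR) and monotonicity (IMO) of $x$ are decided by comparing $\Pr[g]$, $\Pr[h]$ and $\Pr[g\wedge h]$ under the uniform distribution, where $g$ and $h$ are the two restrictions on $x$. The last probability is computed by dynamic programming over pairs of gates. If one of the two gates is a $\neg$-gate or a $\vee$-gate, use linearity. Otherwise, branch on the earliest variable tested by either gate. $\square$

## 3 Translations into Deterministic Decomposable Circuits

This section is devoted to our main result.

**Proposition 2.** *Let $C$ be an ensemble with $N$ nodes and score margin at least $\gamma$. For every order of the variables, $C$ is equivalent to a circuit in* od-D *of size at most*
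$$S=\exp\Big(\gamma^{-1}\cdot2^{O(\sqrt{\log N\log\log N})}\Big).$$
*Given $C$ and $\gamma$, the circuit can be computed in time $S\cdot\mathrm{poly}(|C|)$.*

The translation handles the variables one at a time. It branches on a variable that occurs on many paths of $C$, because one of the two values then eliminates many paths. For any other variable $x$, it builds only the branch $x=0$, and derives the branch $x=1$ by removing and adding sets of instances.

These corrections must be translated in turn, and the difficulty is to make the recursion stop early. We arrange that every correction asserts that $f$ changes value many times along a certain walk. The margin rules this out once the walk is long enough.

### 3.1 Scores along Walks

A *walk* of length $L$ over a set $D$ of variables is a sequence $u_0,\dots,u_L$ of assignments to $D$ in which consecutive assignments differ on exactly one variable. For $L\ge1$, let
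$$\lambda(L)=720\,(\lceil\log L\rceil+1).$$

**Proposition 3.** *Let $p:\{0,1\}^D\to\mathbb R$ have degree at most $d$, where $d\ge1$. Let $u_0,\dots,u_L$ be a walk of length $L\ge1$ in which every variable changes at most four times. Then*
$$\sum_{j<L}|p(u_{j+1})-p(u_j)|\le\lambda(L)^d\cdot\mathrm{osc}(p).$$

*Proof.* We may assume that $p$ is not constant, and rescale it so that $\min p=-1$ and $\max p=1$. Encode assignments as vectors in $\{-1,1\}^D$. Being multilinear, $p$ is bounded by 1 in absolute value on $[-1,1]^D$. Write $p=p_0+\dots+p_d$, with $p_k$ homogeneous of degree $k$.

*Step 1: bounded multilinear forms.* For $v\in[-1,1]^D$, the polynomial $t\mapsto p(tv)=\sum_kt^kp_k(v)$ is bounded by 1 on $[0,1]$. Interpolate it at the points $j/d$ for $0\le j\le d$. Every coefficient of the $j$-th Lagrange polynomial has absolute value at most $2^dd^d/(j!\,(d-j)!)$. Summing over $j$ gives
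$$|p_k(v)|\le4^dd^d/d!\le(4e)^d.$$
For $k\ge1$, let $P_k$ be the symmetric $k$-linear form such that $P_k(v,\dots,v)=p_k(v)$. With independent uniform signs $\varepsilon_i$, the polarization identity reads
$$P_k(v_1,\dots,v_k)=\frac1{k!}\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_k\;p_k\Big(\sum_i\varepsilon_iv_i\Big)\Big].$$
Since $k^k/k!\le e^d$ and $4e^2<30$, we get
$$|P_k(v_1,\dots,v_k)|\le30^d\prod_i\|v_i\|_\infty.\tag{1}$$

*Step 2: a dyadic decomposition of the walk.* Let $y_j=u_{j+1}-u_j$, and let $\sigma_j$ be the sign of $p(u_{j+1})-p(u_j)$. Each $y_j$ has one non-zero entry, and $\sum_j|y_j(x)|\le8$ for every variable $x$. As $p_k$ is affine in each variable, the sum to be bounded is
$$V=\sum_{k=1}^dk\sum_{j<L}\sigma_jP_k(y_j,u_j,\dots,u_j).\tag{2}$$
Let $H=\lceil\log L\rceil$. For $0\le h<H$ and odd $b$, let $v_{h,b}$ be the sum of the $y_l$ such that $\lfloor l/2^h\rfloor=b-1$. For $0\le h<H$ and even $b$, let $v_{h,b}=0$. Finally, let $v_{H,0}=u_0$ and $v_{H,b}=0$ for $b>0$. Grouping the indices $l<j$ by the most significant bit on which they differ from $j$, we obtain
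$$u_j=\sum_{h=0}^Hv_{h,\lfloor j/2^h\rfloor}.$$
Moreover, $\sum_b|v_{h,b}(x)|\le8$ for all $h$ and $x$.

*Step 3: decoupling.* By multilinearity, the inner sum of (2) splits into $(H+1)^{k-1}$ sums, one for each choice of levels $h_2,\dots,h_k$. Writing $b_i(j)=\lfloor j/2^{h_i}\rfloor$, such a sum is
$$U=\sum_j\sigma_jP_k\big(y_j,v_{h_2,b_2(j)},\dots,v_{h_k,b_k(j)}\big).$$
Take independent uniform signs $\varepsilon_{i,b}$, and set
$$z_1=\sum_j\sigma_j\Big(\prod_{i=2}^k\varepsilon_{i,b_i(j)}\Big)y_j,\qquad z_i=\sum_b\varepsilon_{i,b}\,v_{h_i,b}\quad(2\le i\le k).$$
Expand $P_k(z_1,\dots,z_k)$. The signs $\varepsilon_{i,b}$ in the summand indexed by $j,b_2,\dots,b_k$ multiply to 1 when $b_i=b_i(j)$ for all $i$. Otherwise their product has mean 0. So $U=\mathbb E[P_k(z_1,\dots,z_k)]$. Since $\|z_i\|_\infty\le8$ for all $i$, (1) gives $|U|\le8^k30^d$. Therefore
$$V\le d^2\,240^d(H+1)^d\le\lambda(L)^d.\qquad\square$$

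Whenever $f$ changes value, $F$ moves by at least $\gamma\cdot\mathrm{osc}(F)$. Applying Proposition 3 to a restriction of $F$ thus gives:

**Proposition 4.** *Let $C$ have score margin at least $\gamma$. Let $\tau$ be an assignment to $X\setminus D$ such that $F|\tau$ has degree at most $d$, where $d\ge1$. Along a walk of length $L\ge1$ over $D$ in which every variable changes at most four times, $f|\tau$ changes value at most $\lambda(L)^d/\gamma$ times.*

### 3.2 Deriving One Branch from the Other

A *labelled walk* $W$ over $D$ is a walk $u_0,\dots,u_L$ together with labels $b_0,\dots,b_L\in\{0,1\}$. For a Boolean function $g$ over a disjoint union $D\cup Z$, we define the Boolean function $[g,W]$ over $Z$ by
$$[g,W](z)=1\iff g(u_j,z)=b_j\text{ for all }j.$$
We call $W$ *regular* when every variable of $D$ changes at most three times and the label changes exactly $2|D|$ times. A regular labelled walk has length at most $3|D|$.

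**Proposition 5.** *Let $g$ be a Boolean function over a disjoint union $D\cup\{x\}\cup Z$, and let $W$ be a regular labelled walk of length $L$ over $D$. One can compute $2L+2$ regular labelled walks $W'$ over $D\cup\{x\}$ with the following property. The function $[g|x{=}1,W]$ is obtained from $[g|x{=}0,W]$ and the functions $[g,W']$ using $O(L+1)$ gates, each a $\neg$-gate or a deterministic $\vee$-gate.*

*Proof.* For $0\le l\le L$ and $c\in\{0,1\}$, let $E_l^c$ be the function over $Z$ stating that $g(u_l,c,z)=b_l$. For $-1\le j\le L+1$, let
$$G_j=\bigwedge_{l\le j}E_l^1\;\wedge\;\bigwedge_{l\ge j}E_l^0.$$
Then $G_{-1}=[g|x{=}0,W]$ and $G_{L+1}=[g|x{=}1,W]$. For $-1\le j\le L$, put $A_j=G_j\wedge\neg G_{j+1}$ and $B_j=G_{j+1}\wedge\neg G_j$. We have
$$G_{j+1}=\neg(\neg G_j\vee A_j)\vee B_j.$$
The inner $\vee$ is deterministic because $A_j$ implies $G_j$. The outer one is deterministic because its first input implies $G_j$ and its second input implies $\neg G_j$.

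It remains to describe the $A_j$ and $B_j$. Comparing the conjuncts of $G_j$ and $G_{j+1}$ shows that $A_L=B_{-1}=0$, and that
$$A_j=G_j\wedge\neg E_{j+1}^1\quad(-1\le j<L),\qquad B_j=G_{j+1}\wedge\neg E_j^0\quad(0\le j\le L).$$
For $0\le j\le L$, let $W_j$ be the walk
$$(u_0,1),\dots,(u_j,1),(u_j,0),\dots,(u_L,0),$$
where $(u_l,c)$ is labelled by $b_l$. Let $W_{-1}$ and $W_{L+1}$ be the copies of $W$ with $x=0$ and with $x=1$, respectively. In all cases $G_j=[g,W_j]$. The variable $x$ changes at most once in $W_j$, while the label and each variable of $D$ change as often as in $W$.

For $j<L$, the walk $W_j$ visits $(u_{j+1},0)$. Insert there a detour to $(u_{j+1},1)$, labelled by $1-b_{j+1}$, and back. The resulting $W'$ satisfies $[g,W']=A_j$. Similarly, for $j\ge0$, the walk $W_{j+1}$ visits $(u_j,1)$. A detour to $(u_j,0)$, labelled by $1-b_j$, and back yields $B_j$. A detour adds two changes of $x$ and two changes of label, so all these walks are regular. $\square$

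### 3.3 The Translation

*Proof of Proposition 2.* Let the order be $x_1,\dots,x_n$. The score $F$ is a linear combination of the $s\le N$ terms given by the root-to-leaf paths of $C$. For an integer $d\ge1$ to be chosen later, set
$$K=\lceil(3s)^{1/d}\rceil,\qquad m=\lceil\lambda(3n)^d/\gamma\rceil.$$

*States.* A *state* at level $i$ is a triple $(\rho,D,W)$. Here $D\subseteq\{x_1,\dots,x_i\}$, the partial assignment $\rho$ fixes the other variables among $x_1,\dots,x_i$, and $W$ is a regular labelled walk over $D$. For every state that is reached, we build a gate computing $[f|\rho,W]$, which is a function of $x_{i+1},\dots,x_n$. The initial state has level 0, and its walk is the empty assignment labelled by 1. Its function is $f$.

In a state $(\rho,D,W)$, a term has weight 0 if $\rho$ falsifies it. Otherwise it has weight $K^k$, where $k$ is the number of its variables that belong to $D$. Let $\Phi$ be the total weight of the $s$ terms. Initially $\Phi=s$. We always have $\Phi\ge1$, since every tree has a path consistent with $\rho$.

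*Construction.* A state is processed by the first rule that applies. In the last two rules, $x$ stands for $x_{i+1}$.

1. If $|D|=m$, return the constant 0.
2. If $i=n$, return the constant $[f|\rho,W]$, found by evaluating $C$ along $W$.
3. If the terms mentioning $x$ have total weight at least $\Phi/(Km)$, process the two children $(\rho\cup\{x{=}c\},D,W)$ for $c\in\{0,1\}$. Join them by a decision gate on $x$.
4. Otherwise, process the child $(\rho\cup\{x{=}0\},D,W)$. Also process the children $(\rho,D\cup\{x\},W')$ supplied by Proposition 5 for $g=f|\rho$. Use that proposition to obtain a gate for the branch $x=1$, and join the two branches by a decision gate on $x$.

*Correctness.* Rules 2 to 4 are exact, respect the order, and create only deterministic $\vee$-gates. So only Rule 1 has to be justified.

Extending $\rho$ never increases $\Phi$. Adding $x$ to $D$ in Rule 4 multiplies $\Phi$ by at most $1+1/m$, and this happens at most $m$ times along a branch of the recursion. Hence every state satisfies
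$$\Phi\le(1+1/m)^ms<3s\le K^d.$$
It follows that every term not falsified by $\rho$ has at most $d$ variables in $D$. So, for every assignment $z$ to $x_{i+1},\dots,x_n$, the function $F|(\rho\cup z)$ has degree at most $d$.

Suppose that $|D|=m$ and $[f|\rho,W](z)=1$. Then $f|(\rho\cup z)$ changes value $2m$ times along $W$, whose length is at most $3n$. Since $2m>\lambda(3n)^d/\gamma$, this contradicts Proposition 4. So $[f|\rho,W]$ is indeed the constant 0.

*Size.* In Rule 3, some value of $x$ falsifies terms of total weight at least $\Phi/(2Km)$. Mark the child for one such value. In Rule 4, mark the children in which $D$ grows. Every state with children then has one unmarked child and at most $6n$ marked ones.

A branch contains at most $m$ marked children of Rule 4. If it contains $k$ marked children of Rule 3, then
$$1\le\Phi\le3s\cdot e^{-k/(2Km)},$$
so $k\le2Km\ln(3s)$. Thus a branch has at most $R=\lfloor3Km\ln(3s)\rfloor$ marked steps.

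A state is determined by its level and by the list of marked steps leading to it. Each step is specified by a level and a child. So there are at most $(n+1)(6n^2+1)^R$ states. Each contributes $O(n)$ gates and is processed in polynomial time. The logarithm of the size is therefore
$$O(Km\log^2N)=O\big(\gamma^{-1}(3N)^{1/d}\,\lambda(3N)^d\log^2N\big).$$
For $d=\lceil\sqrt{\log N/\log\log N}\,\rceil$, both $(3N)^{1/d}$ and $\lambda(3N)^d$ are $2^{O(\sqrt{\log N\log\log N})}$. $\square$

Consider now a rational linear combination of $s$ terms whose value is always within $1/3$ of a Boolean function $f$. Each term is a tree with $O(n)$ nodes. Subtracting $1/2$ gives an ensemble for $f$ with gap at least $1/3$ and $\mathrm{osc}(F)\le5/3$. We obtain the following.

**Proposition 6.** *If a Boolean function of $n$ variables is a rational linear combination of $s$ terms, exactly or up to pointwise error $1/3$, then it has a circuit in* od-D *of size $\exp((ns)^{o(1)})$.*

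The partial sums of such a combination can take arbitrary values, whereas every gate of the circuit is Boolean.

## 4 Translations into Decision Trees

In this section, all trees of $C$ have depth at most $d$, where $d\ge1$. The bounds depend neither on the number of trees nor on the number of variables.

### 4.1 Using the Score Margin

**Proposition 7.** *An ensemble of trees of depth at most $d$ with score margin at least $\gamma$ is equivalent to a decision tree of depth $\gamma^{-1}(d\log(4/\gamma))^{O(d)}$.*

*Proof.* We build the tree from the root. At a node reached by $\rho$, we stop if $f|\rho$ is constant. Otherwise, let $a$ extend $\rho$ with zeros, and let $B$ be an inclusion-minimal set of unassigned variables such that $f(a^B)\ne f(a)$. We test all variables of $B$ and continue.

Consider a root-to-leaf path of length $h$. Let $(a_1,B_1),\dots,(a_k,B_k)$ be the pairs chosen along it, and let $a_{k+1}$ extend the final partial assignment with zeros. We walk from $a_j$ to $a_{j+1}$ in three stages:

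- flip the variables of $B_j$ one by one, reaching $a_j^{B_j}$;
- flip each variable of $B_j$ and flip it back at once;
- flip the variables of $B_j$ that are 0 in $a_{j+1}$.

By minimality of $B_j$, every flip of the second stage changes $f$. The sets $B_j$ are disjoint, so every variable changes at most four times in the whole walk. Since $F$ has degree at most $d$, Proposition 4 gives $2h\le\lambda(4h)^d/\gamma$.

Now $d\log\lambda(4h)\le\frac12\log h+O(d\log(2d))$. Hence $\log h=O(\log(1/\gamma)+d\log(2d))$, and substituting this into $\lambda(4h)^d/\gamma$ gives the result. $\square$

### 4.2 Using the Voting Margin

With the voting margin, the dependence on $d$ becomes polynomial and the logarithms disappear. Let $\kappa=1.943$.

**Proposition 8.** *An ensemble $C$ of trees of depth at most $d$ with voting margin at least $\beta$ is equivalent to a decision tree of depth at most $3d^{\kappa+1}/\beta$. Given $C$ and $\beta$, this tree can be computed in time $(2^d/\beta)^{O(d^2/\beta)}\cdot\mathrm{poly}(|C|)$.*

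Two intermediate results are needed. Define $\varphi(T)=1$ when $T$ is a leaf, and $\varphi(T)=\frac32(\varphi(T_0)+\varphi(T_1))$ when $T$ has subtrees $T_0$ and $T_1$. By induction, a tree of depth at most $d$ with $k$ decision nodes satisfies
$$1+2k\le\varphi(T)\le3^d.\tag{3}$$
The tree $T|x{=}c$ is obtained by replacing each node that tests $x$ by its $c$-child. Let $\delta_x(T)=\varphi(T)-\max_c\varphi(T|x{=}c)$.

The first result is a shrinkage lemma of the kind used in [Kothari, 2026], and it has the same exponent. We claim no novelty for it and include a proof for completeness.

**Proposition 9.** *Every decision tree $T$ satisfies $\sum_x\delta_x(T)\ge\frac1\kappa\varphi(T)\ln\varphi(T)$.*

*Proof.* We use induction, the case of a leaf being clear. Write $\varphi=\varphi(T)$ and $\pi_c=\frac32\varphi(T_c)/\varphi$, so that $\pi_0+\pi_1=1$. Let $\pi=\max(\pi_0,\pi_1)$ and $\eta=-\pi_0\ln\pi_0-\pi_1\ln\pi_1$.

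The root variable contributes $\varphi\,(1-\frac23\pi)$ and does not occur in the subtrees. Any other variable satisfies $\delta_x(T)\ge\frac32(\delta_x(T_0)+\delta_x(T_1))$. So
$$\kappa\sum_x\delta_x(T)\ge\kappa\varphi\,(1-\tfrac23\pi)+\sum_c\pi_c\varphi\ln(\tfrac23\pi_c\varphi)=\varphi\ln\varphi+\varphi\,\big(\kappa-\ln\tfrac32-\eta-\tfrac23\kappa\pi\big).$$
By concavity of the logarithm, $\eta+\frac23\kappa\pi\le\ln(1+e^{2\kappa/3})<1.5374$. Since $\kappa-\ln\frac32>1.5375$, the last parenthesis is positive. $\square$

Say that a probability distribution on decision trees *$\beta$-covers* a Boolean function $g$ when the following holds: whenever $g(a)\ne g(a^{\{x\}})$, the trees that test $x$ on input $a$ have total probability at least $\beta$. This property is preserved when $g$ and the trees are restricted in the same way.

**Proposition 10.** *Let $g$ be a Boolean function of $m\ge1$ variables and of degree $m$. If $g$ is $\beta$-covered by a distribution on trees of depth at most $d$, where $\beta>0$, then $m\le3d^\kappa/\beta$.*

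*Proof.* As $g$ is not constant, $\beta\le1$. Let $k=\lceil1/\beta\rceil$, so that $k+1\le3/\beta$. We may assume $m>k$. We fix variables one at a time until $k$ remain.

Suppose that $j$ variables remain, and let $\Psi=\mathbb E[\varphi(T)]$ for the current trees. By Proposition 9 and the convexity of $t\ln t$, some remaining variable $x$ satisfies $\mathbb E[\delta_x(T)]\ge\Psi\ln\Psi/(\kappa j)$. Whichever value $x$ receives, the new average $\Psi'$ then satisfies
$$\ln\Psi'\le\Big(1-\frac1{\kappa j}\Big)\ln\Psi.$$
The top coefficient of the current function is the difference between the top coefficients of its two restrictions on $x$. So we can choose the value of $x$ for which the degree becomes exactly $j-1$.

Initially $\ln\Psi\le d\ln3$ by (3). Since $\sum_{j=k+1}^m1/j\ge\ln\frac{m+1}{k+1}$, we end with
$$\ln\Psi\le d\,\Big(\frac{k+1}{m+1}\Big)^{1/\kappa}\ln3.$$
The final function depends on all of its $k$ variables. Each of them therefore occurs in the random tree with probability at least $\beta$. So the expected number of decision nodes is at least $\beta k\ge1$, and $\Psi\ge3$ by (3). This gives $m+1\le d^\kappa(k+1)\le3d^\kappa/\beta$. $\square$

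*Proof of Proposition 8.* Draw $T_i$ with probability proportional to $\mathrm{osc}(T_i)$. If flipping $x$ in $a$ changes $f$, then $F$ moves by at least $\Delta$, and only the trees that test $x$ on $a$ contribute to this move. So the distribution $\beta$-covers $f$.

We use the strategy of Nisan and Smolensky (see [Buhrman and de Wolf, 2002]). As long as the restricted function is not constant, we test all variables of one of its monomials of maximum degree. Fix an input $a$, and let $M_1,\dots,M_k$ be the disjoint sets of variables tested on $a$. The point is to charge each of these sets in proportion to its size.

Let $q_j$ be the probability that the random tree tests some variable of $M_j$ on $a$. A path meets at most $d$ of the sets, so $\sum_jq_j\le d$.

Fix all variables outside $M_j$ as in $a$, and call the resulting function $g_j$. When $M_j$ was chosen, no other monomial contained it. Its coefficient is therefore unchanged, and $g_j$ has degree $|M_j|$. The trees that test no variable of $M_j$ on $a$ become leaves under this restriction. Hence $q_j\ge\beta$, and the distribution conditioned on the other trees $(\beta/q_j)$-covers $g_j$. Proposition 10 gives $|M_j|\le3d^\kappa q_j/\beta$. Summing over $j$ bounds the depth by $3d^{\kappa+1}/\beta$.

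As for the running time, $f$ depends only on the variables that occur in the random tree with probability at least $\beta$. There are at most $2^d/\beta$ of them. The degree of $f$ is $|M_1|\le3d^2/\beta$. So its polynomial can be interpolated from the assignments that set at most $3d^2/\beta$ of these variables to 1 and all other variables to 0. The decision tree is then built from this polynomial within the stated time. $\square$

In terms of query complexity, Proposition 8 concerns any total Boolean function computed by a randomized $d$-query algorithm with success probability at least $(1+\beta)/2$. Such a function can be computed with $3d^{2.943}/\beta$ deterministic queries.

## 5 Limits of the Translations

We first check that the dependence on the margin in Proposition 2 is optimal, and that choosing DNNF as the target would not improve it. For a graph $G$, let $f_G=\bigwedge_{uv\in E(G)}(x_u\vee x_v)$. It is shown in [Bova *et al.*, 2014] that, for an infinite family of expander graphs $G$ of bounded degree, every DNNF circuit for $f_G$ has size $2^{\Omega(n)}$, where $n$ is the number of vertices.

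**Proposition 11.** *For infinitely many $n$, some random forest with $O(n)$ nodes and trees of depth at most 2 has both margins equal to $\Theta(1/n)$ and requires size $2^{\Omega(n)}$ in* DNNF *and in* od-D.

*Proof.* Take $G$ from the family above, with $r=\Theta(n)$ edges and maximum degree $c$. Use one tree per clause, returning 1 if the clause holds and $-1$ otherwise. Add $r$ trees equal to $-1$. This forest represents $f_G$, and both of its margins equal $1/r$. Only the bound for od-D remains to be proved.

Consider a circuit of size $S$ in od-D for $f_G$. Let $Y$ consist of the first $\lfloor n/2\rfloor$ variables in its order, and let $Z$ consist of the others. By induction, once $Y$ is assigned, every gate computes a linear combination of the constant 1 and of the decision gates on variables of $Z$. These decision gates depend on $Z$ only. So the matrix $(f_G(y,z))_{y,z}$ has rank at most $S+1$.

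By expansion, $\Omega(n)$ edges join $Y$ to $Z$. Repeatedly pick such an edge, and discard the at most $2c^2$ edges that touch its endpoints or their neighbours. This yields an induced matching with $k=\Omega(n)$ edges. Setting all other variables to 1 leaves the $k$-th Kronecker power of $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$, which has rank $2^k$. Hence $S\ge2^k-1$. $\square$

Adding constant trees in cancelling pairs increases $N$ without affecting the margins. Combining Propositions 2 and 11, we get that for every fixed $0<\alpha<1$, the worst-case size in od-D of ensembles with margin at least $N^{-\alpha}$ is $\exp(N^{\alpha+o(1)})$, the lower bound holding for infinitely many $N$. This is true for either margin.

The factor $1/\beta$ in Proposition 8 and the factor $1/\gamma$ in Proposition 7 are needed as well. Take the conjunction of $r$ parities on disjoint sets of $d$ variables. As above, it is represented by a forest of depth $d$ with both margins equal to $1/r$. Flipping any variable of a model gives a non-model, so every decision tree for it has depth $dr$.

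Next, a constant score margin is not enough for a polynomial-space translation.

**Proposition 12.** *There are ensembles with score margin at least $1/5$ and arbitrarily large numbers $N$ of nodes that require size $\exp(\Omega((\log N/\log\log N)^2))$ in* DNNF *and in* od-D.

*Proof.* The conjunction of $r$ bits is approximated within $1/3$ by a polynomial of degree $O(\sqrt r)$ [Nisan and Szegedy, 1994], whose coefficients may be taken rational. Substituting the clauses of $f_G$ gives an approximation of $f_G$ with $n^{O(\sqrt n)}$ monomials. As for Proposition 6, this yields an ensemble with score margin at least $1/5$ and $\log N=O(\sqrt n\log n)$. Proposition 11 concludes the proof. $\square$

Finally, decision trees cannot serve as the target in Proposition 2. The witness is the sink function of [Chattopadhyay *et al.*, 2020], used for a similar purpose in [Chattopadhyay *et al.*, 2025].

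**Proposition 13.** *There are ensembles with score margin 1 that require decision trees of size $2^{\Omega(\sqrt N)}$.*

*Proof.* Let the variables orient the edges of the complete graph on $r\ge4$ vertices. Being a sink is a term for each vertex, and at most one vertex is a sink. The sum of these terms, minus $1/2$, is an ensemble with $O(r^2)$ nodes and score margin 1.

In an equivalent decision tree, a path to a 0-leaf must exhibit an outgoing edge for every vertex, so it has length at least $r$. A fraction $1-r2^{1-r}\ge1/2$ of the assignments reach a 0-leaf. Hence there are at least $2^{r-1}$ such leaves. $\square$

## 6 Other Related Work

Exact translations of forests into decision trees, decision diagrams and circuits have been implemented several times [Gossen and Steffen, 2019; Vidal and Schiffer, 2020; Ji and Darwiche, 2026]. On the theoretical side, the cost of merging an ensemble into one tree has been bounded in terms of the number of trees [Komusiewicz *et al.*, 2023]. The same parameter has been used to study explanation queries [Ordyniak *et al.*, 2024; Bassan *et al.*, 2025]. For a random forest, the inverse margin never exceeds this parameter and can be arbitrarily smaller.

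The closest results come from query complexity, where the error is usually a constant. A vote is a randomized decision tree, and the argument of [Nisan, 1991] gives depth $O(d^3/\beta^3)$. Counting relevant variables gives $2^d/\beta$. For the score margin, combining [Nisan and Szegedy, 1994], [Midrijanis, 2004] and [Aaronson *et al.*, 2021] gives $O(d^4/\gamma^3)$. For bounded error, [Kothari, 2026] recently lowered Nisan's exponent from 3 to 2.943 by a shrinkage argument, and the exponent of $d$ in Proposition 8 is his. What Proposition 8 adds is the linear dependence on $1/\beta$. It comes from stopping the shrinkage at about $1/\beta$ variables and from charging each monomial in proportion to its size.

For trees of unbounded depth, [Chattopadhyay *et al.*, 2023] derandomize the size of decision trees. This turns a vote into a decision tree whose size is exponential in a fixed polynomial of $1/\beta$ and $\log N$. For a constant voting margin, that is better than Proposition 2. However, the polynomial is superlinear in $1/\beta$, and by Proposition 13 no such result holds for the score margin. [Chattopadhyay *et al.*, 2025] prove that exact and approximate sparsity are quasi-polynomially related when the terms have no negative literal or the function is monotone, and they ask about the general case. Our bound for a constant margin is only subexponential. On the other hand, it covers all terms and all functions, it yields a logical circuit rather than a signed sum, and it is tight for polynomially small margins.

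Several ingredients of our proofs have precedents.

- Replacing inclusion–exclusion by negation and determinism was proposed in [Monet, 2020] for probabilistic databases, and studied further in [Amarilli *et al.*, 2024].
- Branching on frequent variables and counting the costly branches goes back to [Ehrenfeucht and Haussler, 1989].
- Restrictions that leave few free variables in each term are central to [Chattopadhyay *et al.*, 2025].
- Walks that witness the sensitivity of many variables appear in [Gopalan *et al.*, 2016].
- The dyadic decomposition in Proposition 3 is a multilinear version of a standard proof of the logarithmic bound for the main triangle projection [Kwapień and Pełczyński, 1970].

## 7 Conclusion & Perspectives

We have determined how the cost of translating a tree ensemble depends on its margin. Up to a factor $N^{o(1)}$, the logarithm of the worst-case size in od-D equals the inverse margin. For trees of bounded depth, the inverse voting margin gives the worst-case depth of an equivalent decision tree up to a constant factor.

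For XAI purposes, Propositions 1 and 2 show that the nine queries can be answered rigorously, with time or delay $\exp(N^{o(1)}/\gamma)\cdot\mathrm{poly}(|C|)$, for every ensemble with score margin at least $\gamma$. A single translation serves all instances to be explained. An ensemble can thus require circuits of size $2^{N^{\Omega(1)}}$ only if the scores of its two classes come polynomially close to each other, relative to the range of the score. These guarantees are asymptotic, and we make no claim about the margins of ensembles learned in practice.

Three questions are left open. Can the factor $N^{o(1)}$ in Proposition 2 be made polylogarithmic? Proposition 12 shows that it must be at least almost quadratic in $\log N$. Can the dependence on $d$ in Proposition 7 be made polynomial? And does every ensemble with voting margin $\beta$, whatever its depth, have an equivalent decision tree of size $\exp(N^{o(1)}/\beta)$?
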